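# Global Convergence of On-line Projection Approximation Algorithms: Growing-Window PAST and Diagonally Loaded COPA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we prove that the projection approximation subspace tracking (PAST) algorithm, run unmodified with forgetting factor one, converges to the $n$-dimensional principal subspace whenever $\lambda_n>\lambda_{n+1}$, in two settings. On *every* bounded sequence whose sample covariance has a positive definite limit, it converges from almost every initial state, with no independence or mixing assumption. For a bounded signal with convergent sample covariance, observed in i.i.d. noise with a density and eight moments, it converges almost surely from *every* full-rank start. Nothing is assumed about the iterates.

We also treat an on-line form of the constrained projection approximation (COPA) algorithm, with positive weights and a positive diagonal loading below $\lambda_n$. It finds the individual eigenvectors from almost every initial state whenever the sample covariance converges and $\lambda_1>\cdots>\lambda_{n+1}$.

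Finally, for i.i.d. data as above, the error of PAST is asymptotic to a positive multiple of $t^{-(1-\lambda_{n+1}/\lambda_n)}$ if $\lambda_n<2\lambda_{n+1}$, and is at most $t^{-1/2+o(1)}$ otherwise.

**Keywords:** Global convergence, integrated reconstruction error, principal component analysis, projection approximation, subspace tracking.

## 1. Introduction

On-line principal component analysis (PCA) receives vectors $x_1,x_2,\ldots\in\mathbb R^m$ one at a time and estimates $n<m$ leading eigenvectors without storing a covariance matrix. Throughout, we suppose that

$$C_t=\frac1t\sum_{s\le t}x_sx_s^\top\longrightarrow C=\sum_{j=1}^m\lambda_ju_ju_j^\top,\qquad \lambda_1\ge\cdots\ge\lambda_m,\tag{1}$$

with orthonormal $u_j$. Together with an eigenvalue gap, (1) is all that batch PCA needs to be consistent.

The projection approximation (Yang, 1995) freezes past outputs, so that minimizing the reconstruction error becomes a recursive least squares problem. The resulting PAST algorithm costs $O(mn)$ operations per sample and is a standard subspace tracker (Balzano et al., 2018). The Hebbian/anti-Hebbian network of Pehlevan et al. (2015), with its neural dynamics run to equilibrium, performs the same recursion. Choi et al. (2006) applied the approximation to the integrated reconstruction error (IRE) and obtained the batch algorithm COPA, which removes the rotational ambiguity.

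The convergence theory of PAST rests on an averaged ordinary differential equation (ODE). Yang (1996) analyzed this ODE, and Lipshutz and Lipshutz (2026) proved global stability for the continuum limit of the network. The classical passage from an ODE to a recursion requires the iterates to return to a compact part of the domain of attraction (Ljung, 1977). For PAST one must therefore exclude three events: blow-up of the weights, degeneration of the matrix being inverted, and convergence to a wrong subspace. To our knowledge this has not been done for the recursion itself with general $n$, even for Gaussian data.

Much more is known about Oja's algorithm, including finite-sample bounds for independent and Markovian data (Huang et al., 2021; Kumar and Sarkar, 2023; Gu et al., 2026; Pham et al., 2026). Those analyses write the estimated subspace through a product of random matrices. This is not available for PAST, whose gain is a matrix built from its own outputs. The classical theorems on avoiding saddle points use martingale noise that excites an unstable direction (Pemantle, 1990; Brandière and Duflo, 1996), and they do not address degeneration.

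In this paper we exclude all three events, for bounded sequences and for signals in i.i.d. noise. Degeneration is ruled out by a volume argument: along a degenerating orbit the PAST update is eventually injective and expands volume faster than any power of $t$, while the state grows only linearly. The remaining analysis applies to all IRE weights. It gives convergence of a diagonally loaded on-line COPA under (1) and the eigenvalue gaps alone, and it gives rates when (1) holds at a polynomial rate.

## 2. On-line Projection Approximation

Fix weights $\alpha_1,\ldots,\alpha_{n-1}\ge0$ and $\alpha_n>0$, and put $\sigma_i=\sum_{l\ge i}\alpha_l$. Let $E_i\in\mathbb R^{n\times n}$ be diagonal, with $i$ ones followed by zeros. The IRE of a data matrix $X$ is $\sum_i\alpha_i\|X-WE_iW^\top X\|_F^2$. It leads to the element-wise operator (Choi et al., 2006)

$$[\mathsf U(B)]_{ij}=\begin{cases}B_{ij}\,\sigma_i/\sigma_j&\text{if } i>j,\\ B_{ij}&\text{if } i\le j.\end{cases}\tag{2}$$

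DEFINITION 1 (On-line COPA). *Given a loading $\rho\ge0$ and a gain $g\ge1$, let $\gamma_t=g/(t+g)$. From an initial state $(A_0,B_0)$, with $A_0\in\mathbb R^{m\times n}$ and $B_0\succ0$, compute*

$$\begin{aligned}W_{t-1}&=A_{t-1}[\mathsf U(B_{t-1})+\rho I]^{-1},& y_t&=W_{t-1}^\top x_t,\\ A_t&=(1-\gamma_t)A_{t-1}+\gamma_tx_ty_t^\top,& B_t&=(1-\gamma_t)B_{t-1}+\gamma_ty_ty_t^\top.\end{aligned}\tag{3}$$

*By PAST we mean the case $\alpha_1=\cdots=\alpha_{n-1}=0$, $\rho=0$, $g=1$. This is Yang's algorithm with forgetting factor one.*

For $g=1$, apart from a term due to the initial state, $W_t$ minimizes

$$\sum_{s\le t}\sum_i\alpha_i\left(\|x_s-WE_iy_s\|^2+\rho\|WE_i\|_F^2\right).$$

"Almost every initial state" refers to Lebesgue measure on the pairs $(A_0,B_0)$, or equivalently on the pairs $(W_0,B_0)$.

THEOREM 1 (Main Theorem). *Assume (1), with $\lambda_i>\lambda_{i+1}$ for every $i$ such that $\alpha_i>0$. For all these $i$,*

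$$W_tE_iW_t^\top\longrightarrow\sum_{j\le i}\left(1-\frac{\rho}{\lambda_j}\right)u_ju_j^\top\tag{4}$$

*in each of the following cases.*

*(a) The algorithm is PAST, $C\succ0$, and $\{x_t\}$ is any bounded sequence. Then (4) holds for almost every initial state.*

*(b) The algorithm is PAST and $x_t=\bar x_t+\nu_t$. Here $\{\bar x_t\}$ is a bounded deterministic sequence with convergent sample covariance, and the $\nu_t$ are i.i.d. with mean zero, a density and a finite eighth moment. Then (4) holds almost surely for every initial state with $\operatorname{rank}W_0=n$.*

*(c) The weights and the gain are arbitrary, $0<\rho<\lambda_n$, and $\{x_t\}$ is any sequence satisfying (1). Then (4) holds for almost every initial state.*

*Proof.* See Appendix A.

**Remarks:**

- For PAST, (4) says that $W_tW_t^\top$ tends to the projector onto the principal subspace. The proof also gives $W_t^\top W_t=I+O(1/t)$, although no orthonormalization is performed.
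- In case (b), (1) holds almost surely with $C\succ0$ by the strong law of large numbers. This case contains nonsingular i.i.d. Gaussian data and the customary start $W_0=[I\ 0]^\top$, $B_0=I$.
- If all $\alpha_i$ are positive, case (c) shows that the $i$th column of $W_t$ converges in direction to $u_i$. The loading changes only its length. The data may be unbounded and $C$ may be singular.
- For general weights with $\rho=0$ we obtain only a conditional result. For almost every initial state, (4) holds if the orbit is confined in the sense of Appendix A.

## 3. Rates of Convergence

Let $\Pi_i(W)$ be the orthogonal projector onto the span of the first $i$ columns of $W$. We measure the error by

$$e_t=\max_{i:\,\alpha_i>0}\Big\|\Pi_i(W_t)-\sum_{j\le i}u_ju_j^\top\Big\|.$$

For $i<j\le n$, let $\zeta_{ij}$ be the larger root of

$$\chi_{ij}(\zeta)=(\sigma_i-\sigma_j)\Big(\zeta-\frac{\lambda_j}{\lambda_i}\Big)\Big(\zeta-\frac{\rho}{\lambda_j}\Big)+\sigma_j(\zeta-1)\Big(\zeta+1-\frac{\rho}{\lambda_i}-\frac{\rho}{\lambda_j}\Big).\tag{5}$$

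Define

$$\delta=1-\max\Big\{\frac{\lambda_{n+1}}{\lambda_n},\ \max_{\sigma_i>\sigma_j}\zeta_{ij}\Big\}\in(0,1].\tag{6}$$

For PAST the inner maximum is absent.

THEOREM 2. *In any case of Theorem 1, assume further that $\rho\le\lambda_n/2$ and that $\|C_t-C\|=O(t^{-\kappa})$ for some $0<\kappa\le1$. Then the following hold for almost every initial state in cases (a) and (c), and almost surely for every full-rank start in case (b).*

*(i) If $g\delta<\kappa$, then $t^{g\delta}e_t$ converges to a finite positive limit.*

*(ii) If $g\delta\ge\kappa$, then $e_t=O(t^{-\kappa+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* See Appendix B.

A threshold of this kind is expected from the local theory of stochastic approximation; see (Yang and Gersemsky, 1996) for the asymptotic distribution of PAST. Theorem 2 needs no warm start, applies to individual sequences, and shows that the slow mode is almost always present.

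## 4. Examples

The following examples are consequences of the theorems and involve no simulation.

### 4.1. Example 1

Let $x_t$ consist of $m$ consecutive values of a stationary ergodic scalar signal, as in frequency estimation. Successive vectors overlap, and the signal need not be mixing. If it has a finite second moment, Birkhoff's theorem gives (1). Given the eigenvalue gaps, case (c) therefore applies to almost every realization. If the signal is bounded and $C\succ0$, so does case (a).

### 4.2. Example 2

Let $m=2$, $n=1$, and let $x_t$ alternate between $(2,0)^\top$ and $(0,1)^\top$. PAST started at $W_0=(0,1)^\top$ stays there, although $u_1=(1,0)^\top$. Thus the exceptional set in case (a) can contain full-rank starts.

### 4.3. Example 3

Consider i.i.d. Gaussian data with $\lambda_{n+1}=\cdots=\lambda_m=1$. Every $\kappa<1/2$ is admissible, and $\delta=1-1/\lambda_n$ for PAST. Hence PAST loses the square-root rate when the weakest source has less power than the noise. For $\lambda_n=1.1$ its error is asymptotic to a multiple of $t^{-1/11}$, so halving the error takes 2048 times as many samples.

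With $g=6$ and a small positive loading, the error is at most $t^{-1/2+o(1)}$. The gain plays the role of the amnesic parameter of Weng et al. (2003).

### 4.4. Example 4

For $\sigma_i>\sigma_j$, the root $\zeta_{ij}$ lies between $\max\{\lambda_j/\lambda_i,\rho/\lambda_j\}$ and $1$. On that interval the first term of (5) is positive and the second is negative. Hence $\zeta_{ij}$ decreases when $\sigma_j/\sigma_i$ decreases. This is the on-line counterpart of the speed-up for rapidly decaying weights observed in (Choi et al., 2006).

## 5. Conclusions

We have proved that growing-window PAST converges to the principal subspace, given an eigenvalue gap and a positive definite limiting covariance. This holds from almost every initial state on bounded sequences, and almost surely from every full-rank start in the noise model of Theorem 1(b). With a small positive loading, on-line COPA needs only a convergent sample covariance and the relevant gaps. When the algorithm is the bottleneck, we have found the exact order of its error.

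The results are asymptotic. Finite-sample bounds, constant forgetting factors, and unconditional convergence for general weights without loading are not obtained here.

## Appendix A: Proof of Main Theorem

Write $z=(A,B)$ with $B$ symmetric, $\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_n)$, and

$$R=\sum_i\alpha_iE_i(B+\rho I)E_i=[\mathsf U(B)+\rho I]\Sigma.$$

On the open set $\mathcal D=\{R\succ0\}$, the matrix $W=A\Sigma R^{-1}$ is a smooth function of $z$, and (3) reads

$$z_t=z_{t-1}+\gamma_th(z_{t-1},x_tx_t^\top),\qquad h(z,X)=(XW-A,\ W^\top XW-B).\tag{7}$$

An orbit is *confined* if it lies in a compact subset of $\mathcal D$. Sections A.1–A.3 assume only (1), the eigenvalue gaps and $0\le\rho<\lambda_n$. Sections A.4 and A.5 prove confinement. We first record three facts.

*Symmetry.* Let $\mathcal G$ be the group of orthogonal matrices $O$ that commute with $\Sigma$. The action $(A,B)\mapsto(AO,O^\top BO)$ sends $W$ to $WO$ and commutes with (7).

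*Null sets.* Each step of (7) is a real analytic self-map of the connected set $\{B\succ0\}$. Its derivative at $(0,I)$ is

$$(\dot A,\dot B)\mapsto\Big(\big[(1-\gamma_t)I+\tfrac{\gamma_t}{1+\rho}x_tx_t^\top\big]\dot A,\ (1-\gamma_t)\dot B\Big),$$

which is invertible. So each step is a local diffeomorphism almost everywhere. Consequently, a null set of states at any fixed time comes from a null set of initial states.

*Positivity.* Let $\bar C_0=A_0B_0^{-1}A_0^\top$ and $\bar C_t=(1-\gamma_t)\bar C_{t-1}+\gamma_tx_tx_t^\top$. Summation by parts in (1) gives $\bar C_t\to C$, and induction gives

$$\begin{bmatrix}\bar C_t&A_t\\A_t^\top&B_t\end{bmatrix}\succeq0.\tag{8}$$

### A.1. Averaging

Let $\varphi_\tau$ be the flow of $\dot z=h(z,C)$, and let $\Psi_{t,t'}$ be the map from $z_t$ to $z_{t'}$. Put $\eta_t=1/t+\sup_{s\ge t}\|C_s-C\|$. The following is a pathwise form of the usual ODE approximation (Ljung, 1977; Benaïm, 1999).

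LEMMA 1. *Suppose that the flow from a compact set $\mathcal K\subset\mathcal D$ exists up to time $\tau_0$. Uniformly on $\mathcal K$ and for $0\le g\log(t'/t)\le\tau_0$, the maps $\Psi_{t,t'}$ and $\varphi_{g\log(t'/t)}$ differ by $O(\eta_t)$, and so do their derivatives.*

*Proof.* Stop the recursion when it leaves a compact neighborhood of these flow lines. Write $h(z,X)-h(z,C)=\mathcal L(z)[X-C]$, with $\mathcal L(z)$ linear. For $t<s\le t'$, the steps have size $O((1+\|x_s\|^2)/t)$, so their total length is bounded. Thus $\gamma_s\mathcal L(z_{s-1})$ has size and total variation $O(1/t)$.

The partial sums of $x_sx_s^\top-C$ are $O(t\eta_t)$. By summation by parts, all partial sums of $\gamma_s\mathcal L(z_{s-1})[x_sx_s^\top-C]$ are $O(\eta_t)$. Also $\sum\gamma_s=g\log(t'/t)+O(1/t)$ and $\sum\gamma_s^2=O(1/t)$.

The discrete Gronwall inequality now gives the first estimate, and shows that stopping does not occur for large $t$. The state and its derivative jointly obey a recursion that is again smooth in the state and affine in $X$. The same argument gives the second estimate. ∎

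We write $F=\varphi_{g\log2}$ and $F_k=\Psi_{2^k,2^{k+1}}$.

### A.2. Equilibria

Let $W_*$ have columns $\sqrt{1-\rho/\lambda_i}\,u_i$, and let $\mathcal O$ be the $\mathcal G$-orbit of the equilibrium $(CW_*,W_*^\top CW_*)$. Convergence to $\mathcal O$ implies (4). Related classifications of critical points of nested losses appear in (Oftadeh et al., 2020; Bao et al., 2020).

LEMMA 2. *The equilibria form finitely many orbits of a compact linear group that commutes with the flow. At each equilibrium outside $\mathcal O$, the linearization has a positive real eigenvalue.*

*Proof.* At an equilibrium, $A=CW$, $B=W^\top CW\succeq0$ and $CW=W(B-L+\rho I)$. Here $L=B-\mathsf U(B)$ is strictly lower triangular. Multiplying by $W^\top C$ shows that $BL=L^\top B$.

If $BL^k=0$ with $k\ge2$, then $(L^{k-1})^\top BL^{k-1}=BL^{2k-2}=0$, so $BL^{k-1}=0$. Since $L$ is nilpotent, $BL=0$. Therefore

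$$0=\operatorname{tr}(BL)=\sum_{i>j}(1-\sigma_i/\sigma_j)B_{ij}^2.$$

So $B$ commutes with $\Sigma$, and an element of $\mathcal G$ makes it diagonal. With $\mu_i=B_{ii}+\rho>0$, the columns of $W$ are then orthogonal and satisfy

$$Cw_i=\mu_iw_i,\qquad c_i^2:=\|w_i\|^2=1-\rho/\mu_i.$$

Each $\mu_i$ is an eigenvalue of $C$ or equals $\rho$. This proves the first assertion, for the product of $\mathcal G$ with the group of orthogonal matrices commuting with $C$.

Now $h(z,C)=\mathcal P(W(z))-z$, where $\mathcal P(W)=(CW,W^\top CW)$. The operators $Dh+I=D\mathcal P\,DW$ and $\mathcal T=DW\,D\mathcal P$ have the same nonzero eigenvalues, with the same Jordan structure. We have

$$\mathcal T(H)=\big[CH-W\,\mathsf U(H^\top CW+W^\top CH)\big]\operatorname{diag}(\mu_i)^{-1}.$$

Let $\mathbf e_i$ denote the coordinate vectors of $\mathbb R^n$. There are three types of invariant subspaces.

*Type 1.* If $Cv=\lambda v$ and $W^\top v=0$, then $v\mathbf e_i^\top$ is an eigenvector of $\mathcal T$ with eigenvalue $\lambda/\mu_i$. Since $\rho<\lambda_n$, one of these exceeds $1$ unless all $c_i$ are positive and the $\mu_i$ are the $n$ largest eigenvalues. Assume the latter, and write $w_i=c_iv_i$.

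*Type 2.* The matrix $v_i\mathbf e_i^\top$ is an eigenvector with eigenvalue $2\rho/\mu_i-1<1$.

*Type 3.* For $i<j$, the operator acts on the coefficients $(p,q)$ of $p\,v_j\mathbf e_i^\top+q\,v_i\mathbf e_j^\top$ by

$$\begin{bmatrix}\frac{\mu_j}{\mu_i}\big(1-\frac{\sigma_j}{\sigma_i}c_j^2\big)&-\frac{\sigma_j}{\sigma_i}c_ic_j\\[2pt]-c_ic_j&\rho/\mu_j\end{bmatrix}.\tag{9}$$

The characteristic polynomial is $\chi_{ij}/\sigma_i$, with $\mu$ in place of $\lambda$. It is negative at $\rho/\mu_j<1$, so its roots are real and distinct and the smaller is below $1$. Its value at $1$ has the sign of $(\sigma_i-\sigma_j)(\mu_i-\mu_j)$. The larger root is therefore below, equal to or above $1$ according as this product is positive, zero or negative.

Thus, if no eigenvalue of $\mathcal T$ exceeds $1$, the $\mu_i$ are the $n$ largest eigenvalues and $\mu_i\ge\mu_j$ whenever $\sigma_i>\sigma_j$. By the gap assumption, the equilibrium lies in $\mathcal O$. ∎

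Let $\mathcal E$ denote the compact set of equilibria outside $\mathcal O$.

### A.3. Confined orbits

LEMMA 3. *Every confined orbit converges to $\mathcal O$ or to $\mathcal E$.*

*Proof.* Its limit set $\Omega$ is compact. It is connected, because (1) gives $\|x_t\|^2=o(t)$ and hence $z_t-z_{t-1}\to0$. By Lemma 1, a solution of the ODE starting in $\Omega$ stays in $\Omega$ as long as it exists, and hence forever.

Put

$$V(z)=\tfrac12\operatorname{tr}[(B+\rho I)R]-\operatorname{tr}(\Sigma A^\top A).$$

This choice is suggested by reading (3) as fictitious play in a game with identical interests (Monderer and Shapley, 1996). Using $A\Sigma=WR$, we find along the flow

$$\dot V=-\operatorname{tr}\left(R\begin{bmatrix}W\\-I\end{bmatrix}^\top\begin{bmatrix}C&A\\A^\top&B\end{bmatrix}\begin{bmatrix}W\\-I\end{bmatrix}\right).$$

On $\Omega$ the middle matrix is positive semidefinite by (8). So $\dot V\le0$ there, and equality forces $CW=A$ and $A^\top W=B$, which is an equilibrium. By the classification in Lemma 2, $V$ takes finitely many values at equilibria.

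Suppose that $V(z_t)$ does not converge. Choose $\ell$ strictly between its lower and upper limits and different from these values. Then $V\circ F<\ell$ on the compact set $\Omega\cap\{V\le\ell\}$. If $t$ is large and $V(z_t)\le\ell$, then $z_t$ is close to that set. Lemma 1 gives $V(z_{2t})\le\ell$, and $V(z_s)\le\ell+o(1)$ for $t\le s\le2t$. Iterating yields $\limsup V(z_t)\le\ell$, a contradiction.

So $V$ is constant on $\Omega$, which therefore consists of equilibria. Connectedness finishes the proof. ∎

The next lemma uses the stable-manifold idea familiar from (Lee et al., 2019). Here the maps vary with time, and an orbit may drift along $\mathcal E$ without converging to a point.

LEMMA 4. *The initial states whose orbits converge to $\mathcal E$ form a null set.*

*Proof.* Let $T$ be a matrix with no eigenvalue of modulus $a>0$. Split $v=v^++v^-$ along the expanding and contracting subspaces of $S=T/a$. A positive multiple $Q$ of the quadratic form $\sum_{j\ge1}\|S^{-j}v^+\|^2-\sum_{j\ge0}\|S^jv^-\|^2$ satisfies

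$$Q(Tv)\ge a^2Q(v)+2\|v\|^2.\tag{10}$$

Only finitely many spectra of $DF$ occur on $\mathcal E$. Choose $a>1$ below all their moduli that exceed $1$. From (10) and a partition of unity, we obtain quadratic forms $Q_z$, continuous in $z$ near $\mathcal E$, such that

$$Q_z(DF(z)v)\ge a^2Q_z(v)+\|v\|^2.$$

For $z\in\mathcal E$, this makes $Q_z$ positive on the unstable eigenvector from Lemma 2. Hence $Q_z$ takes positive values for every $z$ near $\mathcal E$.

By Lemma 1 and uniform continuity, for small $\varepsilon>0$ and all large $k$,

$$Q_{F_k(z)}\big(F_k(z+d)-F_k(z)\big)\ge a^2Q_z(d)+\tfrac12\|d\|^2\tag{11}$$

whenever $\operatorname{dist}(z,\mathcal E)\le\varepsilon$ and $\|d\|\le\varepsilon$. Choose $0<\varepsilon'\le\varepsilon/4$ so that, on this range, moving $z$ by at most $\varepsilon'$ and $d$ by at most $2\varepsilon'$ changes $Q_z(d)$ by at most $\varepsilon^2/8$.

Write $z^k=z_{2^k}$. For large $l$, let $N_l$ be the Borel set of states at time $2^l$ whose orbits satisfy

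$$\operatorname{dist}(z^k,\mathcal E)\le\varepsilon,\qquad\|z^{k+1}-z^k\|\le\varepsilon'\qquad\text{for all }k\ge l.$$

By Lemma 1, every orbit converging to $\mathcal E$ passes through some $N_l$.

Take two orbits $z^k$ and $z^k+d^k$ from $N_l$. Suppose that $\|d^k\|\le\varepsilon$ and $Q_{z^k}(d^k)>0$. By (11),

$$\tfrac12\|d^k\|^2\le Q_{z^{k+1}}(d^{k+1})-Q_{z^k}(d^k)\le\varepsilon^2/8.$$

Hence $\|d^{k+1}\|\le\varepsilon/2+2\varepsilon'\le\varepsilon$, and both conditions persist. Then $Q_{z^k}(d^k)$ is bounded and yet grows geometrically, which is impossible.

So for each $z\in N_l$, the set $N_l$ misses the nonempty open cone $\{z+d:\|d\|<\varepsilon,\ Q_z(d)>0\}$. It contains no Lebesgue density point and is therefore null. Pulling back to time $0$ proves the lemma. ∎

### A.4. Confinement in cases (a) and (c)

In case (c), $R_t\succeq\rho\sigma_nI$. Conjugate (8) by $\operatorname{diag}(I,E_i)$, sum with weights $\alpha_i$, add $\rho\Sigma$ to the lower block and take a Schur complement. This gives

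$$W_tR_tW_t^\top\preceq\sigma_1\bar C_t.\tag{12}$$

Thus $W_t$ is bounded. Then $\operatorname{tr}B_t\le\operatorname{tr}B_0+\sup_s\|W_s\|^2\operatorname{tr}\bar C_t$ is bounded, and so is $A_t$. Every orbit is confined, and Lemmas 3 and 4 prove (c).

For PAST we use $\hat z_t=(\hat A_t,\hat B_t)=(t+1)z_t$, so that

$$\hat A_t=\hat A_{t-1}+x_ty_t^\top,\qquad\hat B_t=\hat B_{t-1}+y_ty_t^\top,\qquad W_t=\hat A_t\hat B_t^{-1}.\tag{13}$$

Put

$$b_t=\lambda_{\min}(\hat B_t),\qquad r_t=\|x_t\|^2-\|y_t\|^2,\qquad\epsilon_t=y_t^\top\hat B_{t-1}^{-1}y_t.$$

Since $\hat A_{t-1}^\top x_t=\hat B_{t-1}y_t$, the cross terms cancel when (13) is squared, and

$$\hat B_t(W_t^\top W_t-I)\hat B_t=\hat A_t^\top\hat A_t-\hat B_t^2=\hat A_0^\top\hat A_0-\hat B_0^2+\sum_{s\le t}r_sy_sy_s^\top.\tag{14}$$

The continuous-time analogue of this quantity is used in (Lipshutz and Lipshutz, 2026).

Call an orbit *regular* if $\epsilon_t\to0$ and, for some $K<\infty$,

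$$\Xi_t:=\sum_{s\le t}\|x_s\|^2y_sy_s^\top\preceq K\hat B_t\qquad\text{for all }t.\tag{15}$$

By (14), condition (15) implies $W_t^\top W_t\preceq I+K'\hat B_t^{-1}$ for some $K'$, so $W_t$ is bounded. Then $|r_t|=O(\|x_t\|^2)$. Using (14) and (15) again, and enlarging $K$, we obtain

$$-K\hat B_t^{-1}\preceq W_t^\top W_t-I\preceq K\hat B_t^{-1}.\tag{16}$$

LEMMA 5. *Assume (1), $C\succ0$, and*

$$\lim_{L\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s\le t}(\|x_s\|^2-L)_+=0.\tag{17}$$

*Then the initial states of PAST whose orbits are regular but not confined form a null set.*

*Proof.* On a regular orbit $W_t$ is bounded and $\hat z_t=O(t)$. Confinement is therefore equivalent to $\liminf b_t/t>0$. In Steps 2 and 4, constants may depend on the orbit.

*Step 1: Jacobian and injectivity.* Fix $x$ and consider the map $(\hat A,\hat B)\mapsto(\hat A',\hat B')$ in (13). Its derivative is the identity plus the composition of

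$$(\dot A,\dot B)\mapsto\dot y=\hat B^{-1}(\dot A^\top x-\dot By)\qquad\text{and}\qquad\dot y\mapsto(x\dot y^\top,\ y\dot y^\top+\dot yy^\top).$$

Composing in the opposite order gives $\hat B^{-1}(rI-yy^\top)$. So the Jacobian determinant is

$$J=\frac{\det G}{\det\hat B},\qquad G=\hat B+rI-yy^\top=\hat B'+rI-2yy^\top.\tag{18}$$

The map is injective on $\{G\succ0\}$. Indeed, a preimage is determined by its output $y$, which satisfies $\hat A'^\top x=(\hat B'+rI)y$. Subtracting these equations for two preimages, and writing $\bar y=(y_1+y_2)/2$, gives

$$\Big(\hat B'+\tfrac{r_1+r_2}{2}I-2\bar y\bar y^\top\Big)(y_1-y_2)=0.$$

As $2\bar y\bar y^\top\preceq y_1y_1^\top+y_2y_2^\top$, this matrix dominates $(G_1+G_2)/2\succ0$. Hence $y_1=y_2$.

*Step 2: degeneration forces expansion.* Consider a regular orbit with $b_t=o(t)$. By (16),

$$q_t:=r_t+K\epsilon_t\ge\|x_t-W_{t-1}y_t\|^2\ge0.$$

We have $y_ty_t^\top\preceq\epsilon_t\hat B_{t-1}$ and $I\preceq\hat B_{t-1}/b_0$. So, with $c=1+K/b_0$ and for all $t$ beyond some time $T$,

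$$G_t\succeq(1-c\epsilon_t)(\hat B_{t-1}+q_tI)\succ0,\qquad J_t\ge(1-c\epsilon_t)^n\Big(1+\frac{q_t}{b_{t-1}}\Big).\tag{19}$$

Since $\prod_{s\le t}(1+\epsilon_s)=\det\hat B_t/\det\hat B_0=O(t^n)$, we have $\sum_{s\le t}\epsilon_s=O(\log t)$.

The matrix $W_t\hat B_tW_t^\top$ has rank at most $n$, and by (8) it is dominated by $(t+1)\bar C_t$. With (16) this gives

$$\operatorname{tr}\hat B_t\le\operatorname{tr}(W_t\hat B_tW_t^\top)+nK\le t(\lambda_1+\cdots+\lambda_n)+o(t).$$

As $n<m$, it follows that

$$\sum_{s\le t}q_s\ge\sum_{s\le t}r_s\ge t\operatorname{tr}C_t-\operatorname{tr}\hat B_t\ge(\lambda_m-o(1))t.$$

Also $q_s\le\|x_s\|^2+o(1)$. By (17), there is $L$ such that $q_s'=\min\{q_s,L\}$ satisfies $\sum_{s\le t}q_s'\ge\lambda_mt/2-O(1)$.

Now $\log(1+q_s/b_{s-1})\ge c'q'_s/b_{s-1}$ for some $c'>0$, and $1/b_s$ is nonincreasing. Summation by parts in (19) yields

$$\sum_{T<s\le t}\log J_s\ge\frac{c'\lambda_m}{2}\sum_{s\le t}\frac1{b_{s-1}}-O(\log t).$$

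Because $b_t=o(t)$, the product of the Jacobians grows faster than every power of $t$.

*Step 3: such orbits have measure zero.* Let $D$ be the dimension of the state space. For positive integers $T$ and $M$, let $N$ be the Borel set of states at time $T$ for which $G_t\succ0$ and $\|\hat z_t\|\le Mt$ for all $t>T$, and $t^{-D}\prod_{T<s\le t}J_s\to\infty$.

By Step 1, the map from time $T$ to time $t$ is injective on $N$. Its image lies in a ball of radius $Mt$. By change of variables,

$$\int_Nt^{-D}\prod_{T<s\le t}J_s\le\operatorname{vol}\{\|z\|\le M\}.$$

Fatou's lemma shows that $N$ is null. Taking the union over $T$ and $M$, we find that outside a null set of initial states, every regular orbit has $\limsup b_t/t>0$.

*Step 4: linear growth persists.* Take $0<a<\min\{\lambda_m,\limsup b_t/t\}$, and let $t$ be large with $b_t\ge at$. For $t<s\le2t$,

$$W_s-W_{s-1}=(x_s-W_{s-1}y_s)y_s^\top\hat B_s^{-1}=O(\|x_s\|^2/t).$$

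So $W_s$ has bounded variation on this interval, uniformly in $t$. Summation by parts and (16) give

$$\hat B_{2t}-\hat B_t=\sum_{t<s\le2t}W_{s-1}^\top CW_{s-1}+o(t)\succeq(\lambda_m-o(1))tI.$$

Thus $b_{2t}\ge2at$. By induction and monotonicity, $b_s\ge as/2$ for all $s\ge t$. ∎

In case (a), conditions (15) and (17) are immediate, so $W_t$, $y_t$ and $\epsilon_t$ are bounded. The matrix inversion lemma gives

$$\sum_t\frac{\|\hat B_{t-1}^{-1}y_t\|^2}{1+\epsilon_t}=\sum_t\big(\operatorname{tr}\hat B_{t-1}^{-1}-\operatorname{tr}\hat B_t^{-1}\big)\le\operatorname{tr}B_0^{-1}.\tag{20}$$

Hence $\epsilon_t\le\|y_t\|\,\|\hat B_{t-1}^{-1}y_t\|\to0$, and every orbit is regular. Lemmas 3–5 prove (a).

### A.5. Case (b)

Fix an initial state with $\operatorname{rank}W_0=n$. Conditions (1) and (17) hold almost surely.

LEMMA 6. *The orbit is almost surely regular.*

*Proof.* The noise covariance is positive definite. So there is $K_0$ such that $\theta_t=\|x_t\|^2-K_0$ satisfies $\mathbb E[\theta_tx_tx_t^\top]\preceq0$ for all $t$. Let $P_t$ be the positive part of $\hat B_t^{-1/2}(\Xi_t-K_0\hat B_t)\hat B_t^{-1/2}$, and put $\psi_t=1+\|P_t\|_F^2$. Below, $c$ denotes deterministic positive constants. By definition and by (14),

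$$\Xi_t\preceq(K_0+\sqrt{\psi_t})\hat B_t,\qquad\|W_t\|^2\le c\sqrt{\psi_t}.\tag{21}$$

By the Courant–Fischer theorem, replacing the two outer factors $\hat B_t^{-1/2}$ by $\hat B_{t-1}^{-1/2}$ can only increase the positive eigenvalues. Moreover, the Frobenius norm of a positive part is the distance to the negative semidefinite cone. With $v=\hat B_{t-1}^{-1/2}y_t$, these two facts give

$$\psi_t\le1+\|P_{t-1}+\theta_tvv^\top\|_F^2=\psi_{t-1}+2\theta_tv^\top P_{t-1}v+\theta_t^2\epsilon_t^2.$$

Let $\mathbb E_{t-1}$ denote expectation given the past. The middle term has $\mathbb E_{t-1}\le0$, by the choice of $K_0$.

Put $\omega_t=\|W_{t-1}\hat B_{t-1}^{-1}\|_F$. Since $\epsilon_t\le\|x_t\|^2\|W_{t-1}\|\omega_t$, the eighth moment bound gives

$$\mathbb E_{t-1}[(1+\theta_t^2)\epsilon_t^2]\le c\sqrt{\psi_{t-1}}\,\omega_t^2.$$

Let $\beta_t$ be the conditional mean of the $t$th term in (20). Taking expectations in (20) shows that $\sum\beta_t<\infty$ almost surely. Choose $L$ so that the matrices $\mathbb E[x_tx_t^\top1_{\{\|x_t\|\le L\}}]$ are uniformly positive definite. On $\{\|x_t\|\le L\}$ we have $1+\epsilon_t\le c\sqrt{\psi_{t-1}}$, whence $\omega_t^2\le c\sqrt{\psi_{t-1}}\,\beta_t$. Therefore

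$$\mathbb E_{t-1}\psi_t\le(1+c\beta_t)\psi_{t-1},\qquad\mathbb E_{t-1}\epsilon_t^2\le c\beta_t\psi_{t-1}.$$

The process $\psi_t/\prod_{s\le t}(1+c\beta_s)$ is a nonnegative supermartingale, so $\psi_t$ is almost surely bounded. By (21), this proves (15). It also gives $\sum\mathbb E_{t-1}\epsilon_t^2<\infty$, and hence $\epsilon_t\to0$, almost surely. ∎

The last lemma is an accessibility argument of the kind used in control theory (Jakubczyk and Sontag, 1990).

LEMMA 7. *For some finite $T$, the law of $\hat z_T$ has a density.*

*Proof.* The maps $\Phi_T:(x_1,\ldots,x_T)\mapsto\hat z_T$ are real analytic on $\mathbb R^{mT}$. It suffices to show that one of them is a submersion at some point, since it is then a submersion almost everywhere.

Choose $T$ and an input at which the rank of $D\Phi_T$ is the largest possible over all $T$ and all inputs. By analyticity the input may be taken near $0$, so that $W$ has full rank at the resulting state $\hat z$. A further input $x=0$ leaves the state unchanged. Apply the constant rank theorem to $\Phi_{T+1}$. It gives a submanifold $Z$ through $\hat z$, of dimension equal to the maximal rank, such that

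$$z+f_{xx^\top}(z)\in Z\quad\text{for }z\in Z\text{ near }\hat z\text{ and small }x,\qquad\text{where }f_X=(XW,\ W^\top XW).$$

By scaling $x$ and by linearity, the fields $f_X$ are tangent to $Z$ for all symmetric $X$. So are their Lie brackets. For $f=f_{xx^\top}$, a short segment $\hat z+\tau f(\hat z)$, $\tau\ge0$, lies in $Z$. Both $f(\hat z)$ and $f(\hat z+\tau f(\hat z))$ are tangent to $Z$ along it. Taking the difference quotient shows that $Df[f]$ is tangent at $\hat z$.

Consider the linear map $\pi(\dot A,\dot B)=\hat B(\dot B-W^\top\dot A)\in\mathbb R^{n\times n}$ at $\hat z$. As $W$ has full rank, its kernel consists exactly of the vectors $f_X(\hat z)$. Direct differentiation gives

$$\pi(Df_Y[f_X])=W^\top X(I-WW^\top)YW.$$

For $X=Y=xx^\top$ this equals $r\,yy^\top$. Since $m>n$, every $y$ occurs with $r\ne0$, so these matrices span the symmetric matrices.

Next take a unit vector $\nu\in\ker W^\top$. For any $p,q\in\mathbb R^n$, choose symmetric $X,Y$ with $XW=\nu p^\top$ and $YW=\nu q^\top$. Then $\pi([f_X,f_Y])=pq^\top-qp^\top$, and these span the skew-symmetric matrices.

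The tangent space of $Z$ thus contains $\ker\pi$ and is mapped onto $\mathbb R^{n\times n}$. It is the whole state space. ∎

The recursion (13) does not depend explicitly on time. Apply Lemmas 3–5 to the tail $x_{T+1},x_{T+2},\ldots$. For almost every tail, the states at time $T$ whose orbits are regular and do not converge to $\mathcal O$ form a null set. The state $\hat z_T$ is independent of the tail and has a density, so it avoids this set almost surely. Its orbit is regular by Lemma 6. This proves (b) and the main theorem. ■

## Appendix B: Proof of Theorem 2

We fix the data and show that, among initial states whose orbits converge to $\mathcal O$, the conclusions fail only on a null set. This proves cases (a) and (c). Case (b) then follows by conditioning on the tail as above, since a time shift preserves both the hypothesis and the conclusions.

The compact group $\mathcal G$ acts freely near $\mathcal O$, because $A$ has full rank there. Let $\xi$ be smooth local coordinates on the quotient, with $\xi=0$ at $\mathcal O$. The recursion and the flow descend to the quotient, and Lemma 1 remains valid there.

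We read the spectrum from Lemma 2, with $\mu_i=\lambda_i$. The eigenvalue $1$ of $\mathcal T$ occurs once for each pair $i<j$ with $\sigma_i=\sigma_j$. This number equals $\dim\mathcal G$, so these are exactly the directions removed by the quotient. The other root for such a pair is $\rho/\lambda_i+\rho/\lambda_j-1\le0$. The eigenvalues of Type 2 are also nonpositive.

By (6), the derivative $T$ of $F$ at $\xi=0$ therefore has spectral radius $\theta=2^{-g\delta}$, and all its eigenvalues are positive. If $\delta<1$, the eigenvalue $\theta$ is semisimple. Writing $\xi_k=\xi(z_{2^k})$, Lemma 1 gives

$$\xi_{k+1}=T\xi_k+O(\|\xi_k\|^2+2^{-\kappa k}).\tag{22}$$

We know that $\xi_k\to0$. Using a norm in which $\|T\|$ is arbitrarily close to $\theta$, we obtain

$$\limsup\|\xi_k\|^{1/k}\le\max\{\theta,2^{-\kappa}\}.$$

Lemma 1 extends this bound to the intermediate times. Since the $\Pi_i$ with $\alpha_i>0$ are smooth functions of $\xi$, this proves (ii).

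Now let $g\delta<\kappa$, so that $\delta<1$. Choose $a<\theta$ larger than $\theta^2$, $2^{-\kappa}$ and all other eigenvalues of $T$. The remainder in (22) is $O(a_0^k)$ for some $a_0<a$. Variation of constants yields

$$\xi_k=\theta^kv+o(a^k),\qquad Tv=\theta v.\tag{23}$$

We claim that $v\ne0$ for almost every initial state. Take $Q$ as in (10) for this $T$ and $a$. It is positive on the eigenvectors for $\theta$. In a small ball about $0$ and for large $k$, any two orbits satisfy

$$Q(\xi'_{k+1}-\xi_{k+1})\ge a^2Q(\xi'_k-\xi_k).$$

Suppose that both stay in the ball from a large stage $l$ on and both have $v=0$. Then $Q(\xi'_k-\xi_k)=o(a^{2k})$, which forces $Q(\xi'_l-\xi_l)\le0$. As in Lemma 4, the set of such $\xi_l$ contains no density point and is null. Its preimage under the quotient map is null, and so is the corresponding set of initial states. The union over $l$ proves the claim.

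By (23) and Lemma 1, $\xi(z_t)=t^{-g\delta}(v+o(1))$. Hence

$$t^{g\delta}e_t\longrightarrow\max_{l:\,\alpha_l>0}\|D\Pi_l[v]\|.$$

It remains to see that this limit is positive. Lift $v$ to an eigenvector $\tilde v$ of $Dh$ with eigenvalue $-\delta$, and put $H=DW[\tilde v]$. Then $D\mathcal P[H]=(1-\delta)\tilde v\ne0$, so $H$ is an eigenvector of $\mathcal T$ with eigenvalue $1-\delta\in(0,1)$.

Its components are therefore of Type 1, or of Type 3 with $\sigma_i>\sigma_j$. An eigenvector of (9) has $p\ne0$, because the off-diagonal entries are nonzero. In either case, $u_j^\top H\mathbf e_i\ne0$ for some $i\le l<j$ with $\alpha_l>0$. The span of the first $l$ columns thus moves to first order, so $D\Pi_l[v]\ne0$. This proves (i). ■
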